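\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Connected Spectrograms and Unstable Phase Retrieval]{Connected Spectrograms Need Not Give Lipschitz Stable Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of a signal $f$ from the magnitudes $|V_gf|$ of its short-time Fourier transform. For the Gaussian window $g(t)=e^{-\pi t^2}$, Grohs and Rathmair proved that a positive Cheeger constant of $|V_gf|$ implies Lipschitz stability at $f$, with the measurement error taken in a weighted Sobolev norm.

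We show that an arbitrarily small perturbation of the window destroys this theorem. Let $g(t)=e^{-\pi t^2+i\kappa t^3}$ with real $\kappa\neq0$, and let $\theta>1/2$. We construct a Schwartz signal whose spectrogram has positive Cheeger constant, but at which the reconstruction is not H\"older stable with exponent $\theta$. This holds in the norms of Grohs and Rathmair, and with any polynomial weight.

The threshold $1/2$ is sharp: for every nonzero Schwartz window, a positive Cheeger constant implies local H\"older stability with every exponent $\theta<1/2$, in plain $L^p$ norms. The endpoint $\theta=1/2$ is left open.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
In ptychography and in audio processing one records the magnitudes of the short-time Fourier transform (STFT)
$$
V_gf(x,y)=\int_\R f(t)\overline{g(t-x)}e^{-2\pi iyt}\,dt,
$$
and seeks the signal $f$ up to a global phase. The problem is \emph{stable at $f$ with exponent $\theta$} if
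\begin{equation}\label{eq:stab}
d(f,\tilde f)\le c(f)\,\big\||V_gf|-|V_g\tilde f|\big\|_{\cD}^{\theta}
\end{equation}
whenever the norm on the right is small. Here $d$ is the distance modulo global phase and $\cD$ is a norm on the measurements. The case $\theta=1$ is Lipschitz stability. In infinite dimensions no Lipschitz constant serves all signals \cite{AG,CCD}, so one would like to read off from the data whether a given signal is stable.

\subsection{Is Disconnectedness the Only Obstruction?}
If $V_gf$ consists of two well separated pieces, the sign of one piece can be changed almost unnoticed. The informal Conjecture 1.1 of Grohs and Rathmair \cite{GR}, which they attribute to folklore, says that all instabilities of phase retrieval arise from such a separation. They measured connectedness by the Cheeger constant $h_p(f)$ of the weight $|V_gf|^p$. For the Gaussian window $\varphi(t)=e^{-\pi t^2}$ they proved \eqref{eq:stab} with $\theta=1$ and with $c(f)$ controlled by $1+h_p(f)^{-1}$.

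Their proof rests on the fact that $V_\varphi f$ is essentially an entire function. The conclusion makes no reference to complex analysis, and it is natural to expect it for other good windows. The question also matters in practice, where the window is never exactly Gaussian.

\subsection{This Paper}
We show that this expectation is wrong. Consider the windows
$$
g_\kappa(t):=e^{-\pi t^2+i\kappa t^3},\qquad \kappa\in\R,
$$
which describe a Gaussian probe with a third order phase aberration. They have the same modulus as $\varphi$, and they converge to $\varphi$ in the Schwartz topology as $\kappa\to0$. Their ambiguity functions
$$
V_{g_\kappa}g_\kappa(x,y)=\Big(\frac{\pi}{2\pi-3i\kappa x}\Big)^{1/2}
\exp\Big(-\frac{\pi x^2}{2}+\frac{i\kappa x^3}{4}-\pi ixy-\frac{\pi^2y^2}{2\pi-3i\kappa x}\Big)
$$
have no zeros, so every signal is determined by its measurements \cite[Theorem 2.3]{GR}. Our results show the following.
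\begin{quote}
\emph{For the window $g_\kappa$, the supremum of the exponents $\theta\le1$ guaranteed by a positive Cheeger constant equals $1$ if $\kappa=0$, and equals $1/2$ for every $\kappa\ne0$.}
\end{quote}
The main work is the construction of the unstable signals. The matching stability estimate holds for all nonzero Schwartz windows.

\subsection{Implications}
\begin{itemize}
\item If connectedness is understood as in \cite{GR}, the folklore conjecture is false for STFT phase retrieval. There is a second source of instability, namely a complex conjugation of the STFT on a large region where it has no zeros.
\item The main theorem of \cite{GR} does not extend to any neighbourhood of $\varphi$ in Schwartz space. A stronger polynomial weight does not help, and neither does a worse dependence on the Cheeger constant.
\item The noise bound \cite[Corollary 2.10]{GR} is lost as well. At the signal that we construct for a given $\theta>1/2$, no method which is exact on noiseless data has error $O((\text{noise level})^\theta)$.
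\item The Cheeger constant remains a certificate of stability for every Schwartz window, even if the ambiguity function vanishes on a large set. What it certifies in general is essentially a square root law.
\end{itemize}

\section{Summary of the Main Results}

\subsection{Main Results of This Paper}
Fix $0\neq g\in\cS(\R)$ and $1\le p<\infty$. The modulation space $M^{p,p}(\R)$ consists of the tempered distributions $f$ with $V_gf\in L^p(\R^2)$. We put
$$
d_p(f,\tilde f):=\inf_{\alpha\in\R}\|V_gf-e^{i\alpha}V_g\tilde f\|_{L^p(\R^2)}.
$$
The following notions are those of \cite{GR}, with $g$ in place of $\varphi$.

\begin{definition}
For a domain $\Omega\subset\R^2$, the \emph{$p$-Cheeger constant} of $f$ is
$$
h_{p,\Omega}(f):=\inf_C\frac{\int_{\partial C\cap\Omega}|V_gf|^p\,d\mathcal H^1}{\int_C|V_gf|^p}.
$$
Here $C$ runs over the open subsets of $\Omega$ with $\partial C\cap\Omega$ smooth and $0<\int_C|V_gf|^p\le\frac12\int_\Omega|V_gf|^p$. We write $h_p(f)$ if $\Omega=\R^2$. The measurement norms are
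$$
\|F\|_{\cD^{1,s}_{p,q}}:=\|F\|_{L^p}+\|F\|_{L^q}+\|\nabla F\|_{L^p}+\|(|x|+|y|)^sF\|_{L^q}.
$$
A function $F$ is \emph{centered} if $|F|$ attains its maximum at the origin.
\end{definition}

Let $g=\varphi$, $p\in[1,2)$ and $q>2p/(2-p)$, and let $V_\varphi f$ be centered. Then \cite[Theorem 2.9]{GR} gives
\begin{equation}\label{eq:GR}
d_p(f,\tilde f)\le c\,(1+h_p(f)^{-1})\,\big\||V_\varphi f|-|V_\varphi\tilde f|\big\|_{\cD^{1,6}_{p,q}},
\end{equation}
where $c$ depends on $p$, $q$ and $\|V_\varphi f\|_{L^p}/\|V_\varphi f\|_{L^\infty}$. Our main result is as follows.

\begin{theorem}\label{thm:main}
Let $g=g_\kappa$ with $\kappa\in\R\setminus\{0\}$, and let $\theta>1/2$. There exist $0\ne f\in\cS(\R)$ and a sequence $(f_n)$ in $\cS(\R)$ with the following properties.
\begin{enumerate}
\item[(i)] $V_gf$ is centered, and $h_p(f)>0$ for every $p\in[1,\infty)$.
\item[(ii)] For all $p\in[1,2]$, $q\in[1,\infty]$ and $s\ge0$ we have $0<d_p(f,f_n)\to0$ and
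$$
\frac{\big\||V_gf|-|V_gf_n|\big\|_{\cD^{1,s}_{p,q}}^{\theta}}{d_p(f,f_n)}\longrightarrow0 .
$$
\end{enumerate}
\end{theorem}

No Schwartz window admits such an example with $\theta<1/2$.

\begin{theorem}\label{thm:upper}
Let $0\ne g\in\cS(\R)$, $p\in[1,\infty)$ and $0<\theta<1/2$. There is a constant $C=C(g,p,\theta)$ such that
$$
d_p(f,\tilde f)\le C\,(1+h_p(f)^{-1})^6\,\big\||V_gf|-|V_g\tilde f|\big\|_{L^p}^{\theta}
$$
for all $f,\tilde f\in M^{p,p}(\R)$ with $h_p(f)>0$, $\|V_gf\|_{L^p}=1$ and $\||V_gf|-|V_g\tilde f|\|_{L^p}\le1$.
\end{theorem}

Proposition \ref{prop:upper} gives a version which involves only the Cheeger constant of a domain on which $V_gf$ is concentrated.

\subsection{Putting the Results in Perspective}

\subsubsection{Known Instabilities}
Alaifari, Pineau, Taylor and Wellershoff \cite{APTW} proved, for very general windows and weighted Sobolev norms, that the unstable signals are dense. They attach a sequence of distant bumps to a given signal, so these instabilities are of the disconnected type. In particular they occur for $\varphi$, where the Cheeger constant of the examples is zero. F\"uhr and Getter \cite{FG} introduced a kernel Cheeger constant in reproducing kernel Hilbert spaces. It bounds the stability constant from below, and in the real case also from above. To our knowledge, Theorem \ref{thm:main} is the first example of a signal with positive Cheeger constant at which STFT phase retrieval is unstable in the norms of \cite{GR}.

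\subsubsection{Known Stability Results for Other Windows}
The estimate \eqref{eq:GR} and its multivariate version \cite{GR2} concern the Gaussian window. The closest work on other windows is due to Rathmair \cite{Ra}. He treats windows with $|V_gg(z+\tau)|\le\mu(\tau)|V_gg(z)|$ for a suitable function $\mu$, such as $\exp(t-e^t)$ and the one-sided exponential. He bounds the reconstruction error by $\||V_gf|^2-|V_g\tilde f|^2\|_{L^2}^{1/2}$, with a factor depending on the Poincar\'e constant of a smoothed spectrogram. In terms of $|V_gf|-|V_g\tilde f|$ this is a square root estimate.

Theorem \ref{thm:upper} needs no lower bound on the ambiguity function. On the other hand it misses the endpoint and uses the unsmoothed spectrogram, so neither result contains the other. Theorem \ref{thm:main} shows that a theorem covering all Schwartz windows cannot avoid the square root.

Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BDPRT} proved Lipschitz stability in $L^2$ for Hermite windows at finite Hermite expansions. They stress that the lack of robustness of the earlier theory under a change of window is an important issue. We show that for \eqref{eq:GR} this lack of robustness is real. We do not claim that \eqref{eq:GR} fails for every non-Gaussian window.

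\subsection{Architecture of the Proof}
After an affine change of variables, the measurements with window $g_\kappa$ take the form
$$
e^{-a\omega}\,|\psi(x,\omega-x^2)|,\qquad\text{where }\ \partial_x\psi=i\partial_\xi^2\psi .
$$
So the Schr\"odinger equation replaces the Cauchy--Riemann equations. Two holomorphic functions with the same modulus on a domain differ by a constant factor, but solutions of the Schr\"odinger equation have no such rigidity. The solutions with initial data $\Bi+i\Ai$ and $\Bi-i\Ai$ have the same modulus, which has no zeros and is monotone in $\xi$. Suitably scaled, their difference comes from a Schwartz signal.

The two solutions themselves grow too fast to come from signals. We therefore paste longer and longer pieces of $\Bi+i\Ai$ into one profile whose modulus decreases away from the origin. A superposition of Gaussian beams turns the profile into an exact solution $\psi_1$. We control $\psi_1$ precisely in a region $x^2\lesssim|\xi|$, and we add a Gaussian solution which dominates elsewhere.

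The sum has zeros along the interface where the two terms balance. A transversality computation shows that these zeros do not obstruct a Poincar\'e inequality, so the Cheeger constant is positive. Finally, replacing $\Bi+i\Ai$ by $\Bi-i\Ai$ in the $n$-th piece changes the signal by roughly $e^{-\ell_n}$ and the measurements by roughly $e^{-2\ell_n}$, where $\ell_n\to\infty$.

The Airy solutions go back to Berry and Balazs \cite{BB}; see \cite{SC} for their exponentially damped versions. Gaussian beams are a classical tool, see for instance \cite{Ral}.

\subsection{Outline and Notation}
Section \ref{sec:schr} contains the reduction to the Schr\"odinger equation. The signal is constructed in Section \ref{sec:constr}, its Cheeger constant is treated in Section \ref{sec:cheeger}, and Theorem \ref{thm:main} is proved in Section \ref{sec:together}. Section \ref{sec:upper} proves Theorem \ref{thm:upper} and can be read independently. Appendix \ref{app} contains the computations with Gaussian beams.

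We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. In Sections \ref{sec:constr}--\ref{sec:together} the positive constants $c,C$ may depend on $\kappa,\theta,p,q,s$. They never depend on the point, the index $n$ or a test function. Discs are denoted by $B_R(z)$, and $B_R:=B_R(0)$.

\section{The Cubic Window and the Schr\"odinger Equation}\label{sec:schr}

Define $t_0\in\R$ by $\kappa t_0^3=-1/3$, put $a:=\pi t_0^2>0$, and set
$$
Wf(x,\omega):=\int_\R f(t)\,e^{i(t-x+ia)^3/3}e^{-i\omega t}\,dt .
$$
We have $\overline{g_\kappa(t_0t)}=e^{-a^3/3+ia^2t}e^{i(t+ia)^3/3}$. Hence $V_{g_\kappa}f(t_0x,y)$ equals $W[f(t_0\,\cdot)](x,2\pi t_0y-a^2)$ times a factor of constant modulus which does not depend on $f$. An invertible affine map of the plane changes $h_p$, $d_p$ and the norms $\cD^{1,s}_{p,q}$ by bounded factors. Centering is achieved by one time-frequency shift of all signals. It therefore suffices to prove Theorem \ref{thm:main} for $W$, without the centering.

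From now on $\xi:=\omega-x^2$. Note that $dx\,d\xi=dx\,d\omega$.

\begin{lemma}\label{lem:schr}
Suppose that $f(t)=k(t+ia)e^{-i(t+ia)^3/3}$ is a Schwartz function. Then
\begin{equation}\label{eq:psi}
Wf(x,\omega)=e^{-ix^3/3}e^{-a\omega}\psi(x,\xi),\qquad
\psi(x,\xi):=\int_{\R+ia}k(s)e^{-ixs^2-i\xi s}\,ds .
\end{equation}
The function $\psi$ is smooth, is entire in $\xi$, and satisfies $\partial_x\psi=i\partial_\xi^2\psi$.
\end{lemma}
\begin{proof}
Substitute $s=t+ia$ and expand $(s-x)^3$. Since $|k(t+ia)|\lesssim e^{-at^2}$, we may differentiate under the integral.
\end{proof}

We call such a $\psi$ \emph{admissible}, and we call $f$ its \emph{signal}. We need three families of solutions.

\emph{Gaussians.} For $\re D>0$ let $K_D(y):=(4\pi D)^{-1/2}e^{-y^2/(4D)}$. The choice $k(s)=e^{-\beta s^2}/(2\pi)$ shows that $K_{\beta+ix}(\xi)$ is admissible if $\beta>a$.

\emph{Airy beams.} Let $A$ solve $A''(z)=zA(z)$, and let $b,N>0$. Differentiation shows that
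\begin{equation}\label{eq:airybeam}
A\big(b(2N-\xi-b^3x^2)\big)\exp\big(ib^3x(2N-\xi)-\tfrac23ib^6x^3\big)
\end{equation}
solves the Schr\"odinger equation. For $A=\Ai$ and $b<1$ it is admissible. Indeed, take $k(s)=(2\pi b)^{-1}\exp(is^3/(3b^3)+2iNs)$. The substitution $s\mapsto s+b^3x$ turns \eqref{eq:psi} into the Airy integral. The signal is the exponential of a polynomial and has modulus $Ce^{-a(b^{-3}-1)t^2}$.

\emph{Gaussian beams.} For an entire function $M$ and $\tau\in\C$ put $(e^{\tau\partial^2}M)(v):=\mathbb E\,M(v+\sqrt{2\tau}Z)$, where $Z$ is a real standard normal variable. For $\beta>0$ and $x\in\R$ define
$$
\Psi[M,\beta](x,y):=K_D(y)\,(e^{\tau\partial^2}M)(\beta y/D),\qquad D:=\beta+ix,\quad\tau:=ix\beta/D .
$$
This is a form of the Appell transform. Its value at $x=0$ is $K_\beta M$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:beam}
Let $\beta\ge1$, let $M$ be entire with $|M(\zeta)|\le M_0e^{|\zeta|^2/(16\beta)}$, and let $\Psi=\Psi[M,\beta]$.
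\begin{enumerate}
\item[(i)] $\Psi$ is given by the integral in \eqref{eq:psi} for an entire function $k$ with
$$|k(s)|\le M_0\exp\big(-\tfrac12\beta(\re s)^2+\tfrac32\beta(\im s)^2\big).$$
\item[(ii)] For $y\in\R$ and complex $|\zeta|\le1$ we have, with an absolute constant $C$,
$$|\Psi(x,y+\zeta)|\le CM_0|D|^{-1/2}\exp\big(-\beta y^2/(16|D|^2)\big).$$
\item[(iii)] If $M(\zeta)=e^{\sigma\zeta}R(\zeta)$ and $Y:=y+2ix\sigma$, then
$$\Psi(x,y)=e^{\sigma y+ix\sigma^2}K_D(Y)\,(e^{\tau\partial^2}R)(\beta Y/D).$$
\item[(iv)] If $M$ has order less than $2$, then $\int_\R\Psi[M(\eta+\cdot),\beta](x,\xi-\eta)\,d\eta=(e^{ix\partial^2}M)(\xi)$.
\end{enumerate}
\end{lemma}

For $M(\xi)=A(b(2N-\xi))$ the right hand side in (iv) equals \eqref{eq:airybeam}. Indeed, both are entire functions of $(x,\xi)\in\C^2$ which solve the Schr\"odinger equation and agree at $x=0$.

\section{Construction of the Signal}\label{sec:constr}

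\subsection{The Profile}
Fix $\varepsilon\in(0,1/100]$ with
\begin{equation}\label{eq:eps}
\theta(2-7\varepsilon)>1+4\varepsilon .
\end{equation}
For $n\ge1$ put
$$
L:=\frac a\varepsilon,\qquad T:=4+\frac1\varepsilon,\qquad N_n:=\Big(\frac6\varepsilon\Big)^n,\qquad \ell_n:=LN_n,\qquad b_n^3:=\frac{9L^2}{4N_n}.
$$
Then $\frac23(b_ny)^{3/2}=\ell_n(y/N_n)^{3/2}$ for $y\ge0$. When $n$ is fixed we write $N,\ell,b$.

From now on $A:=\Bi+i\Ai$. We use the following facts from \cite[\S\S9.2, 9.7, 9.11]{DLMF}. For real $z$,
$$
|A(z)|^2=\pi^{-3/2}\int_0^\infty t^{-1/2}e^{zt-t^3/12}\,dt,
$$
so $|A|$ is positive and increasing on $\R$. Moreover $A(z)=2e^{\pi i/6}\Ai(e^{2\pi i/3}z)$. Therefore, as $z\to\infty$ with $|\arg z|\le\pi/6$,
\begin{equation}\label{eq:asy}
A(z)=\frac{e^{\frac23z^{3/2}}}{\sqrt\pi z^{1/4}}\big(1+O(|z|^{-3/2})\big),\qquad
A(-z)=\frac{e^{\frac23iz^{3/2}+\frac{\pi i}4}}{\sqrt\pi z^{1/4}}\big(1+O(|z|^{-3/2})\big).
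\end{equation}
In particular $|A'/A|\lesssim(1+|z|)^{1/2}$ on $\R$.

Let $A_n(\xi):=A(b_n(2N_n-\xi))$ and $\sigma_n:=A_n'/A_n$, and consider the intervals
$$
I_n:=[N_n,TN_n]\supset J_n:=[\tfrac32N_n,\tfrac52N_n].
$$
Choose a smooth $\chi:\R\to[0,1]$ which equals $1$ on $[1,T]$ and is supported in $[1-\varepsilon,T+1]$. Define
$$
\sigma(\xi):=\begin{cases}\sum_{n\geq 1}\chi(\xi/N_n)\sigma_n(\xi),&\xi\ge0,\\ 2a,&\xi<0,\end{cases}
\qquad m(\xi):=\exp\int_0^\xi\sigma,\qquad \Phi:=-\log|m| .
$$
The summands have disjoint supports, and on $I_n$ we have $m=\gamma_nA_n$ with a constant $\gamma_n$. To each real $\eta$ with $|\eta|\ge1$ we attach an entire local model of $m$:
$$
M_\eta(\zeta):=\begin{cases}\gamma_nA_n(\eta+\zeta),&\eta\in I_n,\\ m(\eta)\exp\big(\sigma(\eta)\zeta+\frac12\sigma'(\eta)\zeta^2\big),&\eta\notin\bigcup_nI_n.\end{cases}
$$

\begin{lemma}\label{lem:profile}
The profile has the following properties.
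\begin{enumerate}
\item[(i)] $\sigma$ is bounded and $\xi\re\sigma(\xi)\le0$. There is $c_0>0$ with $\Phi(\xi)\ge2c_0|\xi|$ for large $|\xi|$.
\item[(ii)] $e^{-(1+2\varepsilon)\ell_n}\le|\gamma_n|\le e^{-(1-\varepsilon)\ell_n}$ for large $n$.
\item[(iii)] $|M_\eta(\zeta)|\le C|m(\eta)|\exp(C|\zeta|+C|\zeta|^2/|\eta|)$ for $|\eta|\ge1$ and $\zeta\in\C$.
\item[(iv)] Let $|\eta|$ be large and $\eta\notin\bigcup_nJ_n$. Then $|\sigma'(\eta)|+|\im(\sigma(\eta)^2)|\lesssim|\eta|^{-1}$ and $|\sigma''(\eta)|\lesssim\eta^{-2}$. The function $R_\eta(\zeta):=M_\eta(\zeta)e^{-\sigma(\eta)\zeta}/m(\eta)$ satisfies $|R_\eta(\zeta)|\le Ce^{C|\zeta|^2/|\eta|}$ on $\C$, and
$$
R_\eta(\zeta)=\exp\big(\tfrac12\sigma'(\eta)\zeta^2+O(|\zeta|^3/\eta^2)\big)\quad\text{for }|\zeta|\le c|\eta| .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf ad (i), (ii).} The monotonicity of $|A|$ gives $\re\sigma_n\le0$. On $[0,(T+1)N]$ we have $|\sigma_n|\lesssim b(1+bN)^{1/2}\lesssim1$. By \eqref{eq:asy},
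$$
\log|A_n(tN)|=\ell\,(2-t)_+^{3/2}+O(n),\qquad 0\le t\le T+1 .
$$
Thus $\Phi$ increases by $\ell_n+O(n)$ across $I_n$. Since $N_n$ grows geometrically, (i) follows. Also $\sum_{j<n}\ell_j\le\varepsilon\ell_n/5$, so for large $n$
$$
0\le\Phi(N_n)\le\big((1+\varepsilon)^{3/2}-1\big)\ell_n+(1+\varepsilon)^{3/2}\sum_{j<n}\ell_j+O(n^2)\le1.9\,\varepsilon\ell_n .
$$
As $|\gamma_n|=e^{-\Phi(N_n)}/|A_n(N_n)|$, we obtain (ii).

{\bf ad (iii), (iv).} Let $\eta\in[0,(T+1)N]\setminus J_n$. Then \eqref{eq:asy} describes $\log A_n$ on the complex disc of radius $N/4$ about $\eta$, up to an error $O(1/N)$. By Cauchy's estimates,
$$
\sigma_n(\xi)^2=\tfrac94L^2(2-\xi/N)+O(1/N),\qquad \sigma_n'=O(1/N),\qquad\sigma_n''=O(1/N^2)
$$
on the disc of radius $N/8$. Since $\chi$ is real, this proves (iv) except for the global bound on $R_\eta$. It also proves (iii) for $\eta\notin\bigcup I_n$.

For $\eta\in I_n$ we have $M_\eta''(\zeta)=b^3(2N-\eta-\zeta)M_\eta(\zeta)$, and the coefficient is $O(1+|\zeta|/N)$. The initial values are $m(\eta)$ and $\sigma(\eta)m(\eta)$. Gronwall's inequality along rays gives (iii). Finally, the global bound on $R_\eta$ follows from the local expansion if $|\zeta|\le c|\eta|$, and from (iii) otherwise.
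\end{proof}

\subsection{A Superposition of Gaussian Beams}
We fix the constants
$$
\Lambda:=4L+1+\sup|\sigma|,\qquad\beta_0:=32a/\varepsilon^2,\qquad P:=\max\{1/\varepsilon,\ \beta_0/c_0\},\qquad\varepsilon_1:=\varepsilon/T,
$$
and put
$$
D_0:=\beta_0+ix,\qquad\psi_0(x,\xi):=K_{D_0}(\xi),\qquad\cP:=\{(x,\xi):x^2\le P|\xi|\}.
$$
For $\delta>0$ let $\beta(\eta)$ be the continuous function which equals $\delta|\eta|$ for $\eta\le N_1$, equals $\delta N_n$ on $I_n$, and is affine between consecutive intervals $I_n$. It is Lipschitz, and $\delta|\eta|/T\le\beta(\eta)\le\delta|\eta|$. Define
$$
\Psi_\eta(x,\xi):=\Psi[M_\eta,\beta(\eta)](x,\xi-\eta),\qquad
\psi_1:=\int_{|\eta|\ge\eta_*}\Psi_\eta\,d\eta .
$$
We first choose $\delta$ small, depending on the constants above. We then choose $\eta_*\ge1$ so large that
\begin{equation}\label{eq:etastar}
\Phi(\eta)\ge2c_0|\eta|\quad\text{and}\quad\beta(\eta)\ge\max\{1,\ 32\beta_0,\ 32P\Lambda/\varepsilon_1^2\}\qquad\text{for }|\eta|\ge\eta_* .
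\end{equation}
Let $\mathbf A_n(x,\xi)$ denote the beam \eqref{eq:airybeam} with $A=\Bi+i\Ai$, $b=b_n$ and $N=N_n$.

\begin{proposition}\label{prop:psi1}
If $\delta$ is small enough, then $\psi_1$ is admissible and has the following properties. Derivatives are taken in the variables $(x,\xi)$.
\begin{enumerate}
\item[(i)] Outside $\cP$ we have $|\psi_1|+|\nabla\psi_1|\lesssim|\psi_0|$.
\item[(ii)] If $n$ is large, $(x,\xi)\in\cP$ and $(1+\varepsilon)N_n\le\xi\le(T-1)N_n$, then $\psi_1-\gamma_n\mathbf A_n$ and its gradient are $O(e^{-\Lambda\xi})$.
\item[(iii)] Uniformly in $\cP$, as $|\xi|\to\infty$,
$$
|\psi_1|\asymp|m(\xi)|,\qquad|\nabla\psi_1|\lesssim|\psi_1|,\qquad\sgn(\xi)\,\partial_\xi\log|\psi_1|\le o(1).
$$
\end{enumerate}
\end{proposition}

\begin{proof}
Throughout, $\beta=\beta(\eta)$ and $D=\beta+ix$. We estimate solutions at the points $(x,\xi+\zeta)$ with complex $|\zeta|\le1$. Gradient bounds then follow from Cauchy's estimates and $\partial_x=i\partial_\xi^2$.

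\emph{Step 1 (A global bound).} Use $C|w|\le8C^2\beta+|w|^2/(32\beta)$ in Lemma \ref{lem:profile}(iii). For small $\delta$ it follows that $M_\eta$ satisfies the hypothesis of Lemma \ref{lem:beam} with $M_0=C|m(\eta)|e^{C\delta|\eta|}$, where $C$ does not depend on $\delta$. Hence, for small $\delta$,
\begin{equation}\label{eq:global}
|\Psi_\eta(x,\xi+\zeta)|\lesssim e^{-c_0|\eta|}|D|^{-1/2}e^{-\Theta},\qquad
\Theta:=\frac{\beta(\xi-\eta)^2}{16|D|^2}\ge\frac{(\xi-\eta)^2}{32}\min\Big\{\frac1\beta,\frac\beta{x^2}\Big\}.
\end{equation}

Let $k_\eta$ be the function from Lemma \ref{lem:beam}(i), so that $\Psi_\eta$ corresponds to $e^{i\eta s}k_\eta(s)$. On the strip $a/2\le\im s\le3a/2$ we have $|m(\eta)e^{i\eta s}|\le e^{-a|\eta|/2}$. For small $\delta$ this gives
$$
|e^{i\eta s}k_\eta(s)|\lesssim e^{-a|\eta|/4}e^{-16\beta_0(\re s)^2}.
$$
So $k(s):=\int_{|\eta|\ge\eta_*}e^{i\eta s}k_\eta(s)\,d\eta$ is holomorphic inside the strip, and all its derivatives at $t+ia$ are $O(e^{-\beta_0t^2})$. Since $\beta_0>a$, the associated signal is a Schwartz function. By Fubini's theorem its solution is $\psi_1$.

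\emph{Step 2 (Proof of (i)).} Outside $\cP$ put $\Pi:=\beta_0\xi^2/(4x^2)$. Then $\Pi\le c_0|\xi|/4$ and $|\psi_0|\gtrsim|D_0|^{-1/2}e^{-\Pi}$. If $|\eta|\ge|\xi|/2$, then $c_0|\eta|/2\ge\Pi$. If $|\eta|<|\xi|/2$, then
$$
\Theta\ge\min\Big\{\frac{|\xi|}{64\delta},\frac{\beta\xi^2}{128x^2}\Big\}\ge\Pi
$$
for small $\delta$, by \eqref{eq:etastar}. As $|D|\ge|D_0|$, in both cases $|\Psi_\eta(x,\xi+\zeta)|\lesssim e^{-c_0|\eta|/2}|\psi_0(x,\xi)|$. Integration in $\eta$ gives (i).

\emph{Step 3 (Distant beams).} Let $(x,\xi)\in\cP$ and $|\eta-\xi|\ge\varepsilon_1|\xi|$. Then $|\eta|\le2|\xi-\eta|/\varepsilon_1$, and so
$$
\Theta\ge\varepsilon_1^2|\xi|\min\Big\{\frac1{64\delta},\frac\beta{32P}\Big\}\ge\Lambda|\xi|
$$
for small $\delta$. These $\eta$ contribute $O(e^{-\Lambda|\xi|})$ to $\psi_1(x,\xi+\zeta)$. By the choice of $\Lambda$, this is $o(|m(\xi)|)$.

\emph{Step 4 (Proof of (ii)).} By Lemma \ref{lem:beam}(iv),
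$$
\gamma_n\mathbf A_n=\int_\R\tilde\Psi_\eta\,d\eta,\qquad
\tilde\Psi_\eta(x,\xi):=\Psi[\gamma_nA_n(\eta+\cdot),\delta N](x,\xi-\eta).
$$
For $\eta\in I_n$ we have $\tilde\Psi_\eta=\Psi_\eta$. For $\eta\notin I_n$ we have $|\eta-\xi|\ge\varepsilon N\ge\varepsilon_1\xi$, so Step 3 applies to $\Psi_\eta$. It remains to bound $\tilde\Psi_\eta$ for these $\eta$. Lemma \ref{lem:profile}(iii), applied at the point $N$, gives
$$
|\gamma_nA_n(\eta+w)|\le C\exp\big(C(N+\eta^2/N)+C|w|^2/N\big),\qquad w\in\C.
$$
Moreover $N+\eta^2/N\le C(\xi-\eta)^2/N$, and $|x|\le\delta N$ for large $n$. By Lemma \ref{lem:beam}(ii),
$$
|\tilde\Psi_\eta(x,\xi+\zeta)|\lesssim\exp\Big(\Big(C-\frac1{32\delta}\Big)\frac{(\xi-\eta)^2}{N}\Big),
$$
with $C$ independent of $\delta$. For small $\delta$ the integral over $\eta\notin I_n$ is $O(e^{-\Lambda TN})$. This proves (ii).

\emph{Step 5 (Proof of (iii) near the turning points).} Let $\frac54N\le\xi\le3N$. Then $b^3x^2=O(1)$, and $\gamma_n\mathbf A_n$ equals $m(\xi+b^3x^2)$ times a unimodular factor with bounded gradient. So (iii) follows from (ii) and Lemma \ref{lem:profile}(i).

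\emph{Step 6 (Proof of (iii) elsewhere).} Let $\xi\notin\bigcup_n[\frac54N_n,3N_n]$. We claim that, uniformly for $(x,\xi)\in\cP$ and $|\zeta|\le1$,
\begin{equation}\label{eq:wkb}
\psi_1(x,\xi+\zeta)=m(\xi)\exp\big(\sigma\zeta+ix\sigma^2-2x^2\sigma^2\sigma'\big)\,(1+o(1)),
\end{equation}
where $\sigma$ and $\sigma'$ are evaluated at $\xi$. By Lemma \ref{lem:profile}(iv) we have $x\im(\sigma^2)=o(1)$ and $x^2\sigma'=O(1)$. So \eqref{eq:wkb} gives $|\psi_1|\asymp|m(\xi)|$, $\partial_\xi\psi_1/\psi_1=\sigma+o(1)$ and $\partial_x\psi_1/\psi_1=i\sigma^2+o(1)$, which proves (iii).

It suffices to prove \eqref{eq:wkb} along sequences with $|\xi|\to\infty$ and
$$
x/\sqrt{|\xi|}\to x_*,\qquad\sigma(\xi)\to\sigma_*,\qquad|\xi|\sigma'(\xi)\to\sigma'_*,\qquad\beta(\xi)/|\xi|\to\beta_*>0 .
$$
By Step 3 only the range $|\eta-\xi|\le\varepsilon_1|\xi|$ matters, and this range avoids $\bigcup J_n$. Write $y=\xi-\eta=\sqrt{|\xi|}\,v$ and $Y=y+\zeta+2ix\sigma(\eta)$. By Lemma \ref{lem:beam}(iii), the quotient
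$$
\frac{\sqrt{|\xi|}\,\Psi_\eta(x,\xi+\zeta)}{m(\xi)\exp(\sigma(\xi)\zeta+ix\sigma(\xi)^2)}
$$
is the product of the following four factors. Their limits for fixed $v$ follow from Lemma \ref{lem:profile}(iv), from $D/|\xi|\to\beta_*$, and from $|\tau|\le|x|=o(|\xi|)$:
\begin{align*}
m(\eta)e^{\sigma(\eta)y}/m(\xi)&\longrightarrow\exp(-\tfrac12\sigma_*'v^2),\\
\exp\big((\sigma(\eta)-\sigma(\xi))\zeta+ix(\sigma(\eta)^2-\sigma(\xi)^2)\big)&\longrightarrow\exp(-2ix_*\sigma_*\sigma_*'v),\\
(e^{\tau\partial^2}R_\eta)(\beta Y/D)&\longrightarrow\exp\big(\tfrac12\sigma'_*(v+2ix_*\sigma_*)^2\big),\\
\sqrt{|\xi|}\,K_D(Y)&\longrightarrow K_{\beta_*}(v+2ix_*\sigma_*).
\end{align*}
By the same lemma, for large $|\xi|$ the first three factors are bounded by $Ce^{Cv^2}$, with $C$ independent of $\delta$. The fourth is bounded by $C_\delta e^{-v^2/(10\delta)}$. For small $\delta$ we may therefore use dominated convergence. The product of the limits is $e^{-2x_*^2\sigma_*^2\sigma_*'}K_{\beta_*}(v+2ix_*\sigma_*)$, and its integral in $v$ is $e^{-2x_*^2\sigma_*^2\sigma'_*}$. This proves \eqref{eq:wkb}.
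\end{proof}

\subsection{The Signal}
By Sard's theorem and Proposition \ref{prop:psi1}(i), there is $\lambda\in\C\setminus\{0\}$ such that $-\lambda$ is a regular value of $\psi_1/\psi_0:\R^2\to\C$, and such that $|\lambda\psi_0|\ge2|\psi_1|$ outside $\cP$. We let $f\in\cS(\R)$ be the signal of
$$
\psi:=\lambda\psi_0+\psi_1 .
$$
Every zero $z_0$ of $\psi$ is nondegenerate, so $|\psi(z)|\asymp|z-z_0|$ near $z_0$, with constants depending on $z_0$.

Define the \emph{envelope} $\rho:=|\psi_0|+|m(\xi)|\mathbf 1_\cP$. For a large constant $\xi_0$ let $\mathcal K$ be the compact set $\cP\cap\{|\xi|\le\xi_0\}$. On $\cP\setminus\mathcal K$ put $r:=\log|\psi_1/(\lambda\psi_0)|$, and define the \emph{interface}
$$
\Gamma:=\{(x,\xi)\in\cP\setminus\mathcal K:\ |r|\le1\}.
$$
Proposition \ref{prop:psi1} and the formula for $\psi_0$ give
\begin{equation}\label{eq:envelope}
|\psi|\lesssim\rho\ \text{ and }\ |\nabla\psi|\lesssim(1+|\xi|)^2\rho\ \text{ on }\R^2,\qquad
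|\psi|\asymp\rho\ \text{ outside }\Gamma\cup\mathcal K .
\end{equation}

\section{Positivity of the Cheeger Constant}\label{sec:cheeger}

Fix $p\in[1,\infty)$ and consider the measures
$$
d\mu:=|Wf|^p\,dx\,d\omega=e^{-pa(\xi+x^2)}|\psi|^p\,dx\,d\xi,\qquad d\nu:=e^{-pa(\xi+x^2)}\rho^p\,dx\,d\xi .
$$
The goal of this section is the following result.

\begin{proposition}\label{prop:cheeger}
For all bounded smooth $u:\R^2\to\R$,
\begin{equation}\label{eq:poinc}
\inf_{c\in\R}\int|u-c|\,d\mu\lesssim\int|\nabla_{x,\omega}u|\,d\mu .
\end{equation}
Consequently $h_p(f)>0$.
\end{proposition}

We work in the variables $(x,\xi)$ with the weaker gradient
$$
|\nabla'u|:=|\partial_\xi u|+\frac{|\partial_xu|}{1+|x|}\le4|\nabla_{x,\omega}u| .
$$
For $|x|\ge1$ it is comparable to the Euclidean gradient in the variables $(X,\xi)$, where $X:=x^2$.

\subsection{A Hardy Inequality for the Envelope}

\begin{lemma}\label{lem:hardy}
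The function $e^{-a\omega}\rho$ is bounded. Moreover, there is a compact set such that $\int|u|\,d\nu\lesssim\int|\nabla'u|\,d\nu$ for all $u\in C_c^1(\R^2)$ which vanish on it.
\end{lemma}

\begin{proof}
We treat the two terms of $\rho$ separately.

For the term $|\psi_0|$ substitute $\xi=-2a|D_0|^2/\beta_0+|D_0|Y$. Then
$$
e^{-a\omega}|\psi_0|=C|D_0|^{-1/2}\exp\big(-a(1-a/\beta_0)x^2-\beta_0Y^2/4\big),
$$
which is bounded. In the variables $z=(x,Y)$ the corresponding measure has density $w_0=|D_0|(e^{-a\omega}|\psi_0|)^p$. We have $z\cdot\nabla\log w_0\le C-c|z|^2$. Therefore $\operatorname{div}\big(w_0z/(1+|z|^2)\big)\le-cw_0$ outside a compact set, and integration by parts gives
$$
\int|u|w_0\,dz\lesssim\int\frac{|z\cdot\nabla_zu|}{1+|z|^2}\,w_0\,dz .
$$
This is the required bound, because
$$
|z\cdot\nabla_zu|=\Big|x\,\partial_xu+\Big(-\frac{4ax^2}{\beta_0}+\frac{x^2Y}{|D_0|}+|D_0|Y\Big)\partial_\xi u\Big|\lesssim(1+|z|^2)|\nabla'u| .
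$$

The second term gives the density $e^{-pax^2}w_1(\xi)\mathbf 1_\cP$, where $w_1:=e^{-pa\xi}|m|^p$. We have $\sgn(\xi)\,w_1'\le-pa\,w_1$, and in particular $w_1\le1$. We may assume that $u$ vanishes on $\{|x|\le1,\ P|\xi|\le1\}$. For $|x|\le1$, integration by parts in $\xi$ then gives
$$
\int|u|w_1\,d\xi\le\frac1{pa}\int|\partial_\xi u|w_1\,d\xi,
$$
and only points of $\cP$ contribute. Now fix $\xi$ with $x_1:=\sqrt{P|\xi|}\ge1$. For $0\le x\le x_1$ we have $|u(x)|\le\int_0^1|u|+\int_0^{\max(x,1)}|\partial_xu|$. Since $\int_t^\infty e^{-pax^2}dx\lesssim e^{-pat^2}/(1+t)$, it follows that
$$
\int_0^{x_1}|u|e^{-pax^2}dx\lesssim\int_0^1|u|\,dx+\int_0^{x_1}\frac{|\partial_xu|}{1+x}e^{-pax^2}dx .
$$
The same holds for negative $x$. Multiply by $w_1$, integrate in $\xi$, and use the previous bound.
\end{proof}

\subsection{Crossing the Interface}
In this subsection, distances and discs refer to the variables $(X,\xi)$, separately on the half planes $x>0$ and $x<0$.

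\begin{lemma}\label{lem:cell}
If $\xi_0$ is large enough, there is $r_0>0$ such that every $z_0\in\Gamma$ has a neighbourhood $Q$, called its \emph{cell}, with the following properties. All constants are independent of $z_0$.
\begin{enumerate}
\item[(i)] $B_{r_0}(z_0)\subset Q\subset B_C(z_0)$, and $\mu(B)\asymp\nu(Q)$ for every disc $B\subset Q$ of radius $r_0/2$.
\item[(ii)] $\int_Q|u-u_Q|\,d\mu\lesssim\int_Q|\nabla'u|\,d\mu$ for smooth $u$, where $u_Q$ is the $\mu$-mean of $u$ on $Q$.
\item[(iii)] $\int_Q(\rho/|\psi|)^\alpha\,dX\,d\xi\le C_\alpha$ for $0<\alpha<2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (Transversality).} On $\Gamma$, Proposition \ref{prop:psi1}(iii) gives
$$
\frac{\beta_0\xi^2}{4(\beta_0^2+X)}=\Phi(\xi)+O(\log|\xi|).
$$
Hence $c|\xi|\le X\le P|\xi|/4$. So any disc of fixed radius about $z_0\in\Gamma$ lies in $\cP$ once $\xi_0$ is large. On such a disc write $\psi_1/(\lambda\psi_0)=e^{r+i\phi}$, and put $t:=\xi/X$ and $v:=-\partial_\xi\log|\psi_1|$. Then $|t|\asymp1$, and $t$ is constant up to $o(1)$. By Proposition \ref{prop:psi1}(iii),
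$$
\partial_\xi\log\psi_1=O(1),\qquad\partial_X\log\psi_1=O(1/|x|)=o(1),\qquad v\sgn t\ge-o(1).
$$
Up to a constant, $-\log\psi_0$ equals $\xi^2(\beta_0-ix)/(4(\beta_0^2+X))+\frac12\log D_0$. Let $x_0$ be the $x$-coordinate of $z_0$, and put $\tilde\phi:=(\phi-\phi(z_0))/x_0$. Differentiating in $(X,\xi)$ we find
$$
\nabla r=\Big(-\frac{\beta_0t^2}4,\ \frac{\beta_0t}2-v\Big)+o(1),\qquad
\nabla\tilde\phi=\Big(\frac{t^2}8,\ -\frac t2\Big)+o(1).
$$
The Jacobian determinant is $\frac{t^2}{16}(\beta_0t+2v)+o(1)$. By the sign condition on $v$, it is bounded away from zero.

The function $\tilde\phi$ is $C^1$-close to an affine function with gradient of size $\asymp 1$. Complete it by an orthogonal linear coordinate $e$ to a chart $(e,\tilde\phi)$. In this chart $r$ has bounded gradient and $|\partial_er|\gtrsim1$. If the radius of the disc was chosen large enough, it follows that $(r,\tilde\phi)$ maps a neighbourhood $Q$ of $z_0$ onto $(-3,3)^2$, with uniform bi-Lipschitz constants.

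\emph{Step 2 (The weight on a cell).} On $Q$ we have $\rho\asymp|m(\xi)|\asymp|\lambda\psi_0|$. The functions $|m(\xi)|$, $e^{-a(\xi+X)}$ and $|dx/dX|$ vary by bounded factors there. Also $|1+e^{r+i\phi}|^2=(e^r-1)^2+4e^r\cos^2(\phi/2)$. Hence $|\psi|/\rho\asymp|r|+|\cos(\phi/2)|$ and
$$
d\nu\asymp\nu(Q)\,dr\,d\tilde\phi,\qquad d\mu\asymp\nu(Q)\,w\,dr\,d\tilde\phi,\qquad w:=\big(|r|+|\cos(\phi/2)|\big)^p .
$$
Since $w\ge|r|^p$, (i) follows. The function $(|r|+|\cos(\phi/2)|)^{-\alpha}$ is periodic in $\phi$, and it is locally integrable in $(r,\phi)$ for $\alpha<2$. Since $\phi=\phi(z_0)+x_0\tilde\phi$ with $|x_0|$ large, (iii) follows.

\emph{Step 3 (Proof of (ii)).} In the variables $(r,\tilde\phi)$ let $E:=\int_Q|\nabla u|w$. Let $u_\pm$ be the Lebesgue means of $u$ on the rectangles $Q_\pm:=Q\cap\{\pm r>1\}$. There $w\asymp1$, so $\int_{Q_\pm}|u-u_\pm|\lesssim E$.

For fixed $\tilde\phi$ the weight $w$ increases with $|r|$. So for $0<r<1<r'<3$,
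$$
|u(r)-u_+|\,w(r)\lesssim|u(r')-u_+|+\int_0^3|\partial_ru|\,w .
$$
Integrating in $r$, $r'$ and $\tilde\phi$, and arguing in the same way for $r<0$, we obtain $\int_{Q\cap\{\pm r>0\}}|u-u_\pm|w\lesssim E$.

Finally, the set of $\tilde\phi\in(-3,3)$ with $|\cos(\phi/2)|\ge\frac12$ has measure at least $1$. On the corresponding segments $w\asymp1$ for all $r\in(-3,3)$. Integrating along them gives $|u_+-u_-|\lesssim E$. Hence $\int_Q|u-u_+|w\lesssim E$, which implies (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cheeger}]
\emph{Step 1 (A Hardy inequality for $\mu$).} Let $(z_j)$ be a maximal $r_0/4$-separated subset of $\Gamma$. The cells $Q_j$ of these points have bounded overlap. Choose smooth $\chi_j\ge0$ with uniformly bounded gradients and with supports in $B_{r_0/2}(z_j)$, such that $\sum\chi_j\le1$ everywhere and $\sum\chi_j=1$ near $\Gamma$.

Let $u\in C_c^\infty(\R^2)$ vanish on a sufficiently large fixed compact set $\mathcal K'$. Put $u_j:=u_{Q_j}$ and $E_j:=\int_{Q_j}|\nabla'u|\,d\mu$, and define
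$$
\tilde u:=\Big(1-\sum_j\chi_j\Big)u+\sum_j\chi_ju_j .
$$
The cells have bounded diameter, so $\tilde u$ vanishes near $\mathcal K$ and on the compact set of Lemma \ref{lem:hardy}. By Lemma \ref{lem:cell}(ii), $\int|u-\tilde u|\,d\mu\lesssim\sum_jE_j$.

Outside $\Gamma\cup\mathcal K$ we have $d\nu\asymp d\mu$ and $\nabla\tilde u=(1-\sum\chi_j)\nabla u+\sum(u_j-u)\nabla\chi_j$. This region therefore contributes at most $C\int|\nabla'u|\,d\mu+C\sum_jE_j$ to $\int|\nabla'\tilde u|\,d\nu$.

On $\Gamma\cap\operatorname{supp}\chi_k$ we have $\nabla\tilde u=\sum_j(u_j-u_k)\nabla\chi_j$. If the supports of $\chi_j$ and $\chi_k$ meet, then $Q_j\cap Q_k$ contains a disc of radius $r_0/2$. Lemma \ref{lem:cell}(i) and (ii) then give $|u_j-u_k|\,\nu(Q_k)\lesssim E_j+E_k$. So $\Gamma$ contributes at most $C\sum_jE_j$.

Using $\mu\lesssim\nu$, Lemma \ref{lem:hardy} and the bounded overlap, we conclude that
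\begin{equation}\label{eq:hardymu}
\int|u|\,d\mu\lesssim\int|\nabla'\tilde u|\,d\nu+\sum_jE_j\lesssim\int|\nabla'u|\,d\mu\lesssim\int|\nabla_{x,\omega}u|\,d\mu .
\end{equation}
Since $\mu$ is finite, a cutoff at infinity extends \eqref{eq:hardymu} to bounded smooth $u$ which vanish on $\mathcal K'$.

\emph{Step 2 (The compact part).} In the $(x,\omega)$-plane choose an open disc $B\supset\mathcal K'$ with no zero of $Wf$ on its boundary. It contains finitely many zeros, all nondegenerate. Remove small disjoint discs around them. On the remaining smooth connected domain the density of $\mu$ is comparable to $1$, so the usual $L^1$ Poincar\'e inequality holds. Near a zero $z_0$ the density is comparable to $|z-z_0|^p$, which increases along rays from $z_0$. Integrating outwards along these rays, as in Step 3 of Lemma \ref{lem:cell}, we find a constant $c$ with
$$
\int_B|u-c|\,d\mu\lesssim\int_B|\nabla_{x,\omega}u|\,d\mu .
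$$
Now apply \eqref{eq:hardymu} to $(1-\chi_B)(u-c)$, where $\chi_B\in C_c^\infty(B)$ equals $1$ on $\mathcal K'$. This proves \eqref{eq:poinc}.

\emph{Step 3 (Sets).} Let $C$ be open with smooth boundary and $\mu(C)\le\frac12\mu(\R^2)$. Then $\inf_c\int|\mathbf 1_C-c|\,d\mu=\mu(C)$. Apply \eqref{eq:poinc} to a mollification of $\mathbf 1_C$ multiplied by a cutoff at infinity. Remove first the mollification and then the cutoff. Since $|Wf|^p$ is continuous and integrable, we obtain $\mu(C)\lesssim\int_{\partial C}|Wf|^p\,d\mathcal H^1$.
\end{proof}

\section{Putting Everything Together}\label{sec:together}

We will use an elementary inequality. If $H$ and $E$ are smooth complex functions, then almost everywhere on $\{H\ne0\}$
\begin{equation}\label{eq:elem}
\big|\nabla|H+E|-\nabla|H|\big|\le|\nabla E|+2|\nabla H|\min\{1,|E|/|H|\}.
\end{equation}
It follows from $\nabla|H|=\re(\overline H\nabla H)/|H|$ and $\big|\frac{H+E}{|H+E|}-\frac H{|H|}\big|\le2|E|/|H|$.

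\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is Proposition \ref{prop:cheeger}. For (ii) we take $n$ large, so that in particular $b_n<1$. Let $\mathbf a_n$ be the admissible beam \eqref{eq:airybeam} formed with $\Ai$, $b_n$ and $N_n$. Let $f_n\in\cS(\R)$ be the signal of $\psi-2i\gamma_n\mathbf a_n$. As functions of $z=(x,\omega)$, put
$$
F:=e^{-a\omega}\psi,\qquad U_n:=-2i\gamma_ne^{-a\omega}\mathbf a_n,\qquad\Delta_n:=|F+U_n|-|F|=|Wf_n|-|Wf| .
$$
Gradients are now taken in $z$. We estimate $\Delta_n$ separately on and off the set
$$
G_n:=\{(1+\varepsilon)N\le\xi\le(T-1)N,\ \ ax^2\le\ell\}\subset\cP .
$$

\emph{Step 1 (Cancellation on $G_n$).} Let $H^+:=\gamma_ne^{-a\omega}\mathbf A_n$ and $H^-:=H^++U_n$. These functions are formed with $\Bi+i\Ai$ and $\Bi-i\Ai$ at the same real argument. Hence $|H^+|=|H^-|>0$. On $G_n$ we have $|\nabla H^\pm|\lesssim\sqrt N|H^\pm|$.

Let $E:=F-H^+$. On $G_n$ we have $\omega\ge0$, $\Lambda\xi\ge4\ell$ and
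$$
\frac{\beta_0\xi^2}{4(\beta_0^2+x^2)}\ge\frac{\varepsilon\beta_0N}8=4\ell .
$$
By Proposition \ref{prop:psi1}(ii) and the formula for $\psi_0$, it follows that $|E|+|\nabla E|\lesssim N^Ce^{-4\ell}$. Now write
$$
\Delta_n=(|H^-+E|-|H^-|)-(|H^++E|-|H^+|).
$$
By \eqref{eq:elem}, $|\Delta_n|+|\nabla\Delta_n|\lesssim e^{-3\ell}$ almost everywhere on $G_n$. Note that $|z|\lesssim N$ on $G_n$.

\emph{Step 2 (The perturbation off $G_n$).} Put $y:=2N-\xi-b^3x^2$, so that $\omega=2N-y+(1-b^3)x^2$. For real $t$ we have $|\Ai(t)|+|\Ai'(t)|\lesssim(1+|t|)\exp(-\frac23t_+^{3/2})$. Therefore
$$
|U_n|+|\nabla U_n|\lesssim|\gamma_n|(N+|z|)^Ce^{-\mathcal E},\qquad
\mathcal E:=a(2N-y)+\ell\,(y_+/N)^{3/2}+a(1-b^3)x^2 .
$$
The sum of the first two terms of $\mathcal E$ is at least $a(2N-y)$ if $y\le N$, and at least $(1-\varepsilon)Ly$ if $y\ge N$. Hence $\mathcal E\gtrsim N+|y|+x^2\gtrsim N+|z|$ everywhere.

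Off $G_n$ we have $\mathcal E\ge(1-3\varepsilon)\ell$, as one sees in three cases.
\begin{itemize}
\item If $ax^2>\ell$, then $\mathcal E\ge(1-b^3)\ell$.
\item If $\xi>(T-1)N$, then $\mathcal E\ge a\xi\ge\ell$.
\item If $ax^2\le\ell$ and $\xi<(1+\varepsilon)N$, then $b^3x^2=O(1)$ and $y\ge(1-2\varepsilon)N$. So $\mathcal E\ge(1-2\varepsilon)^{3/2}\ell$ if $y\le N$, and $\mathcal E\ge(1-\varepsilon)\ell$ otherwise.
\end{itemize}
Split $\mathcal E=(1-\varepsilon)\mathcal E+\varepsilon\mathcal E$ and use Lemma \ref{lem:profile}(ii). This gives
\begin{equation}\label{eq:Uoff}
|U_n|+|\nabla U_n|\lesssim e^{-(2-5\varepsilon)\ell}e^{-c|z|}\qquad\text{off }G_n .
\end{equation}

\emph{Step 3 (The measurements off $G_n$).} We have $|\Delta_n|\le|U_n|$. For the gradient we use \eqref{eq:elem} with $\min\{1,t\}\le t^{1-\varepsilon}$, together with \eqref{eq:envelope} and the boundedness of $e^{-a\omega}\rho$:
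$$
|\nabla\Delta_n|\le|\nabla U_n|+2|U_n|^{1-\varepsilon}\frac{|\nabla F|}{|F|^{1-\varepsilon}}
\lesssim|\nabla U_n|+|U_n|^{1-\varepsilon}(1+|z|)^C\Big(\frac\rho{|\psi|}\Big)^{1-\varepsilon}.
$$
Since $p\le2$, we have $\alpha:=p(1-\varepsilon)<2$. The function $(\rho/|\psi|)^\alpha$ is bounded outside $\Gamma\cup\mathcal K$. It is integrable on $\mathcal K$, because the zeros of $\psi$ are nondegenerate. By Lemma \ref{lem:cell}(iii), its integral over $\Gamma\cap\{|z|\le R\}$ grows at most polynomially in $R$. So it is integrable against $e^{-c|z|}$ for every $c>0$. Combining this with \eqref{eq:Uoff} and Step 1, we obtain
\begin{equation}\label{eq:small}
\|\Delta_n\|_{\cD^{1,s}_{p,q}}\lesssim e^{-(2-7\varepsilon)\ell_n}.
\end{equation}

\emph{Step 4 (The distance of the signals).} On the set $\{|x|\le1,\ |y|\le1\}$ we have $|U_n|\gtrsim|\gamma_n|e^{-2aN}$, since $\Ai(0)\neq0$. As $aN=\varepsilon\ell$, Lemma \ref{lem:profile}(ii) gives
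$$
\|U_n\|_{L^p}\gtrsim e^{-(1+4\varepsilon)\ell_n}.
$$
By Step 2 we also have $d_p(f,f_n)\le\|U_n\|_{L^p}\to0$.

Fix a disc $B$ on which $F\not\equiv0$. By \eqref{eq:Uoff}, $\|U_n\|_{L^p(B)}=o(\|U_n\|_{L^p})$. For $|w|=1$ let $d:=\|F+U_n-wF\|_{L^p}$. Restricting to $B$ gives $|1-w|\lesssim d+\|U_n\|_{L^p(B)}$. Hence
$$
\|U_n\|_{L^p}\le d+|1-w|\,\|F\|_{L^p}\lesssim d+o(\|U_n\|_{L^p}).
$$
It follows that $d_p(f,f_n)\gtrsim e^{-(1+4\varepsilon)\ell_n}$ for large $n$. Together with \eqref{eq:small} and \eqref{eq:eps}, this proves (ii), after discarding finitely many $n$.
\end{proof}

\section{H\"older Stability for Every Schwartz Window}\label{sec:upper}

We recover the products $V_gf(z)\overline{V_gf(z+\zeta)}$ from the data and then glue local phases together. This scheme follows \cite{CDDL,GR3,Ra}. The additional observation is that for very small $\zeta$ one need not divide by the ambiguity function of the window. On a small disc all the functions involved are close to polynomials, and a product of polynomials of bounded degree is small only if the product of their norms is small.

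In this section constants depend only on $g$, $p$ and $\theta$.

\begin{proposition}\label{prop:upper}
Let $0\ne g\in\cS(\R)$, $p\in[1,\infty)$ and $0<\theta<1/2$. Let $\Omega\subset\R^2$ be a domain, $z_0\in\R^2$, $R\ge1$ and $0<\delta\le1$. Suppose that $f,\tilde f\in M^{p,p}(\R)$ and that $F=V_gf$, $\tilde F=V_g\tilde f$ satisfy
$$
\|F\|_{L^p}=1,\qquad\|F\|_{L^p(\R^2\setminus(\Omega\cap B_R(z_0)))}\le\delta,\qquad\big\||F|-|\tilde F|\big\|_{L^p}\le\delta .
$$
Then $d_p(f,\tilde f)\lesssim R^5\,(1+h_{p,\Omega}(f)^{-1})\,\delta^\theta$.
\end{proposition}

\begin{proof}
We may assume $z_0=0$ and $\|g\|_{L^2}=1$. Write $\pi(x,y)g(t):=e^{2\pi iyt}g(t-x)$ and $\cA f:=V_ff$. Fix an integer $k$ with $\frac12-\frac3{2k}\ge\theta$, and put $r:=\delta^{1/k}/R$.

\emph{Step 1 (Truncation).} Let $f_R:=\int_{B_R}F(z)\pi(z)g\,dz$ and $G:=V_gf_R$. Define $\tilde f_R$ and $\tilde G$ in the same way from $\tilde F$. The inversion formula for the STFT \cite[Chapter 11]{Gr} gives $|F-G|\le(|F|\mathbf 1_{\R^2\setminus B_R})*|\cA g|$, and likewise for $\tilde F$. Hence
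$$
\|F-G\|_{L^p}+\|\tilde F-\tilde G\|_{L^p}\lesssim\delta .
$$
Also $\|F\|_{L^1(B_R)}+\|\tilde F\|_{L^1(B_R)}\lesssim R^2$. So all Lebesgue norms of $G$ and $\tilde G$ are $O(R^2)$, and H\"older's inequality gives $\||G|^2-|\tilde G|^2\|_{L^1}\lesssim R^2\delta$.

Put $S:=\cA f_R-\cA\tilde f_R$. We have
$$
\cA f_R(w)=\int_{B_R}\int_{B_R}F(z)\overline{F(z')}\,\langle\pi(z)g,\pi(w)\pi(z')g\rangle\,dz\,dz' .
$$
The inner product equals $\cA g(w+z'-z)$ times a plane wave in $w$ of frequency $O(R)$. Hence $|\partial^\alpha S|\lesssim R^{4+|\alpha|}$ on $\R^2$ for $|\alpha|\le k$.

\emph{Step 2 (Products at nearby points).} For $\zeta=(\zeta_1,\zeta_2)\in\R^2$ let
$$
T_\zeta(z):=G(z)\overline{G(z+\zeta)}-\tilde G(z)\overline{\tilde G(z+\zeta)} .
$$
The formula for the Fourier transform of a product of two STFTs, see \cite[proof of Lemma 2.10]{Ra}, gives
$$
|\widehat{T_\zeta}(u,v)|=|S(w)|\,|\cA g(w+\zeta)|,\qquad w=(-v,u-\zeta_2).
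$$
The case $\zeta=0$ shows that $|S\cdot\cA g|\lesssim R^2\delta$.

Let $B$ be a closed disc of radius $4r$. Let $P_1$ and $P_2$ be the Taylor polynomials of $S$ and $\cA g$ of degree $k-1$ at its centre. On $B$,
$$
|S-P_1|\lesssim R^{4+k}r^k=R^4\delta,\qquad|\cA g-P_2|\lesssim r^k\le\delta,
$$
and therefore $|P_1P_2|\lesssim R^4\delta$. For polynomials of degree less than $k$ we have
$$
\sup_B|P_1|\cdot\sup_B|P_2|\le C_k\sup_B|P_1P_2| .
$$
This follows by scaling and compactness, since a product of nonzero polynomials is nonzero. Hence $\sup_B|S|\cdot\sup_B|\cA g|\lesssim R^4\delta$. For $|\zeta|\le4r$ we deduce
$$
|S(w)|\,|\cA g(w+\zeta)|\lesssim R^4\min\{\delta,|\cA g(w+\zeta)|\}\le R^4\delta^{1-1/k}|\cA g(w+\zeta)|^{1/k}.
$$
The last factor is integrable, because $\cA g$ is a Schwartz function. By Fourier inversion,
\begin{equation}\label{eq:tensor}
\sup_z|T_\zeta(z)|\le\eta^2\quad\text{for }|\zeta|\le4r,\qquad\text{where }\eta^2:=CR^4\delta^{1-1/k}.
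\end{equation}

\emph{Step 3 (Local phases).} For $j\in\mathbb Z^2$ let $B^j$ be the closed disc of radius $2r$ about $rj$. We claim that there is $\lambda_j$ with $|\lambda_j|=1$ and $|\tilde G-\lambda_jG|\le5\eta$ on $B^j$.

Let $z_*$ maximize $|G|$ on $B^j$, and put $M:=|G(z_*)|$ and $\tilde M:=|\tilde G(z_*)|$. If $M\le2\eta$, then $|\tilde G|^2\le5\eta^2$ on $B^j$ by \eqref{eq:tensor}, and any $\lambda_j$ will do. Otherwise $|M-\tilde M|\le\eta^2/M$ and $\tilde M\ge M/2$. Choose $\lambda_j$ with $\tilde G(z_*)/\tilde M=\lambda_jG(z_*)/M$. Then \eqref{eq:tensor} gives $|\tilde M\tilde G-\lambda_jMG|\le\eta^2$ on $B^j$. Hence $\tilde M|\tilde G-\lambda_jG|\le2\eta^2$, and the claim follows.

\emph{Step 4 (Gluing).} Let $E(z):=\max_{j:\,z\in B^j}|\tilde F(z)-\lambda_jF(z)|$. On $B_R$ we use Steps 1 and 3, and elsewhere we use $E\le|F|+|\tilde F|$. This gives $\|E\|_{L^p}\lesssim R^2\eta+\delta\lesssim R^2\eta$.

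Take a smooth partition of unity $(\chi_j)$ subordinate to the discs $B^j$, with $|\nabla\chi_j|\lesssim1/r$. Put $\lambda:=\sum\lambda_j\chi_j$. Since $\sum\nabla\chi_j=0$,
$$
|\tilde F-\lambda F|\le E,\qquad|F\,\nabla\lambda|=\Big|\sum_j(\lambda_jF-\tilde F)\nabla\chi_j\Big|\lesssim E/r .
$$
Let $h:=h_{p,\Omega}(f)$, which we may assume to be positive, and let $d\mu:=|F|^p\mathbf 1_\Omega\,dz$. Cheeger's inequality states that
$$
\|u-u_*\|_{L^p(\mu)}\le\frac ph\|\nabla u\|_{L^p(\mu)}
$$
for every bounded smooth real $u$ with median $u_*$. (By Sard's theorem and the coarea formula, $h\int v\,d\mu\le\int|\nabla v|\,d\mu$ for $v=(u-u_*)_\pm^p$. Then apply H\"older's inequality; compare \cite[Appendix B]{GR}.)

Apply this to $\re\lambda$ and $\im\lambda$, and recall that $\|F\|_{L^p(\R^2\setminus\Omega)}\le\delta$. We obtain $c\in\C$ with $|c|\le\sqrt2$ and
$$
\|\tilde F-cF\|_{L^p}\lesssim(1+h^{-1})R^2\eta/r\lesssim(1+h^{-1})R^5\delta^{\frac12-\frac3{2k}} .
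$$
Finally $\big||c|-1\big|\le\|\tilde F-cF\|_{L^p}+\delta$, so $c$ may be replaced by a unimodular number.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use the classical fact that a positive Cheeger constant forces exponential concentration, compare \cite{GM}. Let $h:=h_p(f)$ and $d\mu:=|V_gf|^p\,dz$. Let the coordinates of $z_0=(x_0,y_0)$ be medians of $x$ and $y$.

The function $v(t):=\mu(\{x>x_0+t\})$ is absolutely continuous. Testing the Cheeger constant with half planes gives $-v'\ge hv$ for almost all $t>0$. So $v(t)\le\frac12e^{-ht}$, and the same holds in the other three directions. Therefore $\mu(\R^2\setminus B_R(z_0))\le2e^{-hR/2}$.

Let $\delta\in(0,1]$ be any upper bound for the measurement error. Apply Proposition \ref{prop:upper} with $\Omega=\R^2$, with an exponent $\theta'\in(\theta,\frac12)$, and with
$$
R:=1+\frac2h\log\frac2{\delta^p}\lesssim(1+h^{-1})\log\frac e\delta .
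$$
The logarithms are absorbed by $\delta^{\theta'-\theta}$, and the theorem follows.
\end{proof}

\appendix
\section{Gaussian Beams}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:beam}]
For $|\tau'|\le\beta$ we have $|v+\sqrt{2\tau'}Z|^2\le2|v|^2+4\beta Z^2$. Since $\mathbb Ee^{Z^2/4}=\sqrt2$, it follows that
\begin{equation}\label{eq:heatbound}
|(e^{\tau'\partial^2}M)(v)|\le\sqrt2\,M_0\,e^{|v|^2/(8\beta)} .
\end{equation}
This applies in particular to $\tau'=\tau$ and to $\tau'=\beta$.

{\bf ad (i), (iv).} Put $k(s):=(2\pi)^{-1}e^{-\beta s^2}(e^{\beta\partial^2}M)(2i\beta s)$. The bound on $k$ follows from \eqref{eq:heatbound}.

First let $M(\zeta)=e^{\sigma\zeta}$, so that $e^{\tau\partial^2}M=e^{\tau\sigma^2}M$. Completing the square shows that both sides of (i) equal $e^{\beta\sigma^2}K_D(y-2\beta\sigma)$. The left hand side of (iv) equals
$$
e^{\sigma\xi+\tau\sigma^2}\int_\R K_D(y)e^{-i\sigma xy/D}\,dy=e^{\sigma\xi+\sigma^2(\tau-x^2/D)}=e^{\sigma\xi+ix\sigma^2},
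$$
as required. Differentiating at $\sigma=0$ gives both identities for polynomials.

By Cauchy's estimates, the Taylor polynomials of a general $M$ are uniformly bounded by $Ce^{|\zeta|^2/(15\beta)}$. If $M$ has order less than $2$, they are uniformly bounded by $C_\gamma e^{\gamma|\zeta|^2}$ for every $\gamma>0$. Both identities now follow by dominated convergence.

{\bf ad (ii).} Let $\vartheta:=\beta y^2/(4|D|^2)=\re(y^2/(4D))$. Then
$$
|K_D(y+\zeta)|\le|D|^{-1/2}\exp\Big(-\vartheta+\frac{2|y|+1}{4|D|}\Big),\qquad
\frac{|\beta(y+\zeta)/D|^2}{8\beta}\le\frac\vartheta2+\frac{2|y|+1}{8|D|}.
$$
Since $|y|/|D|\le2\sqrt\vartheta$ and $|D|\ge1$, the sum of the two exponents is at most $-\vartheta/4+C$. Now use \eqref{eq:heatbound}.

{\bf ad (iii).} A shift of the contour in the Gaussian integral gives
$$
(e^{\tau\partial^2}M)(v)=e^{\sigma v+\tau\sigma^2}(e^{\tau\partial^2}R)(v+2\sigma\tau).
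$$
For $v=\beta y/D$ we have $v+2\sigma\tau=\beta Y/D$ and $K_D(y)e^{\sigma v+\tau\sigma^2}=e^{\sigma y+ix\sigma^2}K_D(Y)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} R. Alaifari and P. Grohs. Phase retrieval in the general setting of continuous frames for Banach spaces. \emph{SIAM J. Math. Anal.} 49 (2017).

\bibitem{APTW} R. Alaifari, B. Pineau, M. A. Taylor and M. Wellershoff. Cheeger's constant for the Gabor transform and ripples. arXiv:2512.18058.

\bibitem{BB} M. V. Berry and N. L. Balazs. Nonspreading wave packets. \emph{Amer. J. Phys.} 47 (1979).

\bibitem{BDPRT} S. Bertolini, J. de Dios Pont, B. Pineau, J. P. G. Ramos and M. A. Taylor. $L^2$-stability for STFT phase retrieval. arXiv:2605.20527.

\bibitem{CCD} J. Cahill, P. G. Casazza and I. Daubechies. Phase retrieval in infinite-dimensional Hilbert spaces. \emph{Trans. Amer. Math. Soc. Ser. B} 3 (2016).

\bibitem{CDDL} C. Cheng, I. Daubechies, N. Dym and J. Lu. Stable phase retrieval from locally stable and conditionally connected measurements. \emph{Appl. Comput. Harmon. Anal.} 55 (2021).

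\bibitem{FG} H. F\"uhr and M. Getter. Cheeger bounds for stable phase retrieval in reproducing kernel Hilbert spaces. arXiv:2512.24169.

\bibitem{Gr} K. Gr\"ochenig. \emph{Foundations of Time-Frequency Analysis}. Birkh\"auser, 2001.

\bibitem{GR} P. Grohs and M. Rathmair. Stable Gabor phase retrieval and spectral clustering. \emph{Comm. Pure Appl. Math.} 72 (2019). Statements are quoted from the preprint arXiv:1706.04374.

\bibitem{GR2} P. Grohs and M. Rathmair. Stable Gabor phase retrieval for multivariate functions. \emph{J. Eur. Math. Soc.} 24 (2022).

\bibitem{GR3} P. Grohs and M. Rathmair. $L^2$-stability analysis for Gabor phase retrieval. arXiv:2108.06154.

\bibitem{GM} M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.} 105 (1983).

\bibitem{DLMF} F. W. J. Olver et al., editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

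\bibitem{Ral} J. Ralston. Gaussian beams and the propagation of singularities. In \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23, 1982.

\bibitem{Ra} M. Rathmair. Stable STFT phase retrieval and Poincar\'e inequalities. arXiv:2407.00398.

\bibitem{SC} G. A. Siviloglou and D. N. Christodoulides. Accelerating finite energy Airy beams. \emph{Opt. Lett.} 32 (2007).

\end{thebibliography}

\end{document}
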